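\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\Vn}{\mathbb{V}_n}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\weak}{\rightsquigarrow}
\newcommand{\cweak}{\rightsquigarrow_*}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\CvM}{\mathrm{CvM}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A Simpler Proof of Bootstrap Validity\\ for Dyadic Specification Tests}
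\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hounyo, Lin, and Song (2026) show that a bootstrap based on products of
node multipliers is consistent for degenerate dyadic empirical processes.
From this they deduce that their envelope test of a regression
specification controls size. We give a simpler proof of both theorems.
Given the data, the bootstrap is a Gaussian quadratic form, and the formula
for its cumulants yields both its limit and its tightness. Two elementary
comparisons transfer these properties to the sampling process. Parameter
estimation and curvature then amount to a change of kernel and a
deterministic shift. The proof invokes no limit theorem or maximal
inequality for exchangeable arrays or U-processes. In the degenerate case
it needs two moments instead of more than four.
\end{abstract}

\section{Introduction}

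Applied researchers often fit parametric regressions to data on pairs of
countries, firms, or individuals. \citet{hls}, henceforth HLS, propose
Kolmogorov-Smirnov (KS) and Cram\'er-von Mises (CvM) tests of the chosen
functional form. Their analysis has two principal results. Their Theorem~5
says that a second-order multiplier bootstrap reproduces the limit of a
degenerate dyadic empirical process. Their Theorem~6 builds on it to show
that an envelope test is asymptotically exact in two Gaussian cases and
controls size under degeneracy. We prove both in full, as
Theorems~\ref{thm:process} and~\ref{thm:envelope} below.

Our first simplification concerns the bootstrap process. HLS split each
summand into a node interaction and dyad noise. They approximate the
interaction by kernels of finite rank, bound the operator norm of the noise
matrix, and prove that the two parts become independent. Their tightness
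argument uses entropy bounds for projected classes and a decoupling
theorem. We keep the summand whole. The conditional cumulants of the
bootstrap are averages over cycles of nodes, and Chebyshev's inequality
gives their limits. Dyad noise survives only in cycles of length two, which
is why its contribution is Gaussian. The same cumulant formula supplies the
increment bound for chaining. The complete proof of
Theorem~\ref{thm:process} is Section~\ref{app:boot} of the supplement.

Our second simplification is to derive the sampling limit from the
bootstrap limit. The sampling process is the multiplier process with all
multipliers equal to one. Under degeneracy, switching one node's multiplier
from one to a standard normal preserves the first two conditional moments
of its contribution, so the two processes have the same limit. Ordinary
symmetrization, applied twice, bounds the expected supremum of the sampling
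process by $4\pi$ times that of the bootstrap.

Our third simplification concerns parameter estimation. The normal
equations let us choose a weight that is exactly orthogonal to the
population gradient. This removes the second-order expansion of the score
and the cancellation of Hessian terms in HLS. The remaining estimation terms
are products of node averages, so they can be absorbed into the kernel. We
therefore need no joint limit theorem for linear and quadratic statistics.
Finally, one Gaussian comparison covers both KS and CvM.

The individual devices are classical. Product multipliers for degenerate
U-statistics and U-processes are studied by \citet{dm} and \citet{han}. The
sampling limit is due to \citet{jn} for fixed kernels and to \citet{ddg} for
processes. Reading the law of a Gaussian quadratic form from cycle densities
is an idea from graph limit theory; see \citet{bdm} and, closest to our use,
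the bootstrap for motif counts of \citet{cdb}. \citet{bj} prove multiplier
consistency for finitely many generalized U-statistics through a refined
Hoeffding decomposition. Our replacement of nodes follows the Lindeberg
method for multilinear forms \citep{rotar,moo}. The random bipartition in
our symmetrization is standard \citep[Section~6.1]{versh}, as is the
averaging device of \citet{hoeff}, which \citet{ddg} also apply to arrays.
Gaussian comparisons for maxima and $\ell_p$ norms appear in \citet{cck} and
\citet{gf}. Steps adapted from HLS are identified where they occur and are
proved here.

Section~\ref{sec:setup} describes the model. Sections~\ref{sec:first}
and~\ref{sec:second} define the tests and state the results.
Sections~\ref{app:boot}-\ref{app:tests} of the supplement contain the proofs.

\section{Model Setup}\label{sec:setup}

\subsection{Dyadic sampling and projections}

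We observe $Z_{ij}=Z_{ji}$ for the $N=n(n-1)/2$ pairs $1\le i<j\le n$.

\begin{assumption}[Sampling]\label{ass:sampling}
$Z_{ij}=\tau(U_i,U_j,U_{ij})$, where $(U_i)$ and $(U_{ij})_{i<j}$ are
independent i.i.d.\ families and $\tau(u,v,w)=\tau(v,u,w)$.
\end{assumption}

A \emph{kernel} is a square-integrable function $f_{ij}=f(U_i,U_j,U_{ij})$
that is symmetric in its first two arguments. Functions of $Z_{ij}$ are
viewed as kernels through $\tau$. Put $Pf=Ef_{12}$,
$\Pn f=N^{-1}\sum_{i<j}f_{ij}$, and
$\bar f_i=(n-1)^{-1}\sum_{j\ne i}f_{ij}$. The projections of $f$ are
\[
 f_1(u)=E[f_{12}\mid U_1=u]-Pf,\qquad
 f_2(u,v,w)=f(u,v,w)-Pf-f_1(u)-f_1(v).
\]
We call $f$ \emph{canonical} if $E[f_{12}\mid U_1]=0$, that is, if $f=f_2$.
With i.i.d.\ standard normal multipliers $\xi_i$, independent of everything
else, define
\[
 \Gn(f)=\sqrt n(\Pn-P)f,\quad
 \Vn(f)=\frac1{\sqrt N}\sum_{i<j}(f_2)_{ij},\quad
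 \Vn^*(f)=\frac1{\sqrt N}\sum_{i<j}\xi_i\xi_jf_{ij}.
\]
The last two sums have uncorrelated terms, so $E\Vn(f)^2=Pf_2^2\le Pf^2$
and $E\Vn^*(f)^2=Pf^2$. Summing the definition of $f_2$ gives
\begin{equation}\label{eq:proj}
 \Pn f-Pf=\frac2n\sum_if_1(U_i)+N^{-1/2}\Vn(f).
\end{equation}

As in HLS, all function classes are pointwise measurable. A class $\calH$
with envelope $H$ is \emph{VC type} if its $L_2(Q)$ covering number at radius
$u\|H\|_{Q,2}$ is at most $(A/u)^\nu$, for fixed $A,\nu$, all $0<u\le1$, and
all finitely supported probability measures $Q$. The expectation $E^*$
integrates over the bootstrap variables only. We write $X_n^*\cweak X$ if
the bounded-Lipschitz distance between the conditional law of $X_n^*$ and
the law of $X$ tends to zero in probability. The symbols $O_p$ and $o_p$
refer to the joint law of all variables. By Markov's inequality, an $o_p(1)$
term does not affect $\cweak$. Estimated quantities are held fixed under $P$.

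\subsection{Regression model and estimated marks}

For the tests, $Z=(Y,X)$, with $X$ in a compact rectangle
$\calX\subset\R^d$. The regression function $m_\theta(X)$ has gradient
$\bm g_\theta$ and Hessian $\bm H_\theta$ in $\theta\in\Theta\subset\R^p$.

\begin{assumption}[Regression]\label{ass:reg}
$\Theta$ is compact and $EY^2<\infty$. The criterion $P(Y-m_\theta)^2$ has a
unique minimizer $\theta_*$, which is interior. The map
$\theta\mapsto m_\theta$ is $C^3$ on a neighborhood of $\Theta$, where it and
its first three derivatives are bounded uniformly over $\calX$. The matrix
$\bm Q=P(\bm g_{\theta_*}\bm g_{\theta_*}^\top)$ is nonsingular, and
$\widehat\theta$ is a measurable minimizer of $\Pn(Y-m_\theta)^2$.
\end{assumption}

Let $\varepsilon$, $\bm g$, $\bm H$ denote $Y-m_\theta$, $\bm g_\theta$,
$\bm H_\theta$ at $\theta_*$. The null hypothesis is
$H_0:E[\varepsilon\mid X]=0$. With
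$\ind_x=\ind\{X_k\le x_k\text{ for all }k\}$, define
\[
 \bm M(x)=P(\bm g\ind_x),\quad
 q_x=\ind_x-\bm M(x)^\top\bm Q^{-1}\bm g,\quad
 r_x=\varepsilon q_x,\quad \bm C(x)=P(\bm Hq_x).
\]
A hat means that $(\theta_*,P)$ is replaced by $(\widehat\theta,\Pn)$
throughout. The estimated process is $\widehat R_n(x)=\Pn\widehat r_x$, and
the centered marks are $\widetilde r_x=\widehat r_x-\widehat R_n(x)$. We let
$x$ range over $\R^d$. Relative to $x\in\calX$, this adds only the zero
indicator, indexed by a point $x_0$ at which all our processes vanish.

\section{Specification Tests and First-Order Inference}\label{sec:first}

\subsection{KS and CvM statistics}

Let $\widehat F_n$ be the empirical distribution of the $X_{ij}$, with
marginals $\widehat F_{n,k}$, and let $F_X$ be their population distribution.
Possibly data-dependent levels $u_1,\ldots,u_{G_n}\in(0,1]^d$ define grid
points $\widehat x_g=(\widehat F_{n,k}^{-1}(u_{gk}))_{k\le d}$. For
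$S\in\{\KS,\CvM\}$, the statistic is $T_n^S=\Phi_{S,n}(\widehat R_n)$, where
\[
 \Phi_{\KS,n}(z)=\max_g|z(\widehat x_g)|,\qquad
 \Phi_{\CvM,n}(z)=\int z^2\,d\widehat F_n.
\]
The population versions are $\Phi_{\KS}(z)=\sup_x|z(x)|$ and
$\Phi_{\CvM}(z)=\int z^2dF_X$. Their degrees of homogeneity are
$\kappa_{\KS}=1$ and $\kappa_{\CvM}=2$.

\begin{assumption}[Grid]\label{ass:grid}
$\log(2G_n)/\sqrt n\to_p0$. There are constants $h_n\to0$ such that, with
probability tending to one, each $t\in(h_n,1]^d$ satisfies
$0\le t_k-u_{gk}\le h_n$ for some $g$ and all $k$.
\end{assumption}

\subsection{Corrected first-order bootstrap}

Define two positive-semidefinite forms on dyadic arrays,
\[
 \langle f,h\rangle_1=\frac4{n^2}\sum_i\bar f_i\bar h_i,\qquad
 \langle f,h\rangle_2=\frac{\Pn(fh)}N,
\]
and let $\Sigma_n(f,h)=\langle f,h\rangle_1-\langle f,h\rangle_2$. Let
$x_1,\ldots,x_J$ list the $G_n$ grid points for KS and the $N$ observed
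covariates for CvM. The corrected bootstrap draws from
$N(0,\widehat\Sigma_+)$, where $\widehat\Sigma_+$ is a positive-semidefinite
matrix closest to
$\widehat\Sigma=(\Sigma_n(\widetilde r_{x_j},\widetilde r_{x_l}))_{j,l}$ in
the entrywise maximum norm $\|\cdot\|_{\max}$. Applying $\Phi_{S,n}$ to the
draw gives $T_n^{S,*}$. For $0<\alpha<1$, the critical value $c_n^S$ is the
empirical $(1-\alpha)$ quantile of $B$ independent draws of $T_n^{S,*}$.

Put $\Omega(x,y)=4E[(r_x)_1(r_y)_1]$ and $\Gamma(x,y)=P(r_xr_y)$.

\begin{assumption}[Two Gaussian cases]\label{ass:gauss}
Either (i) $\Omega\not\equiv0$, or (ii) the $Z_{ij}$ are i.i.d.\ and
$\Gamma\not\equiv0$.
\end{assumption}

In case (i), let $\rho_n=n^{-1/2}$ and let $\mathbb Z$ be centered Gaussian
with covariance $\Omega$. In case (ii), use $\rho_n=N^{-1/2}$ and covariance
$\Gamma$.

\begin{proposition}[First-order limits]\label{prop:first}
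Under $H_0$, Assumptions~\ref{ass:sampling}-\ref{ass:gauss}, and
$EY^4<\infty$,
\[
 \rho_n^{-\kappa_S}T_n^S\weak\Phi_S(\mathbb Z),\qquad
 \rho_n^{-\kappa_S}T_n^{S,*}\cweak\Phi_S(\mathbb Z).
\]
\end{proposition}

\section{Second-Order Theory and Inference}\label{sec:second}

\subsection{Degenerate dyadic empirical processes}

For a kernel $f$, let $\gamma_f(U_1,U_2)=E[(f_2)_{12}\mid U_1,U_2]$ and
$e_f=f_2-\gamma_f$. Expand
$\gamma_f=\sum_{k,l}\beta_{kl}(f)\,\phi_k\otimes\phi_l$ in an orthonormal
basis $(\phi_k)$ of centered node functions. The limit process of HLS is
\begin{equation}\label{eq:L}
 \mathbb L(f)=\frac1{\sqrt2}\sum_{k,l\ge1}\beta_{kl}(f)
 (\omega_k\omega_l-\ind\{k=l\})+\mathbb G_e(f),
\end{equation}
where the $\omega_k$ are i.i.d.\ standard normal and $\mathbb G_e$ is an
independent centered Gaussian process with covariance $P(e_fe_h)$. Their
bootstrap process is $\mathbb Q_n^*(f)=\Vn^*(f-\Pn f)$.

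\begin{theorem}[Second-order multiplier bootstrap]\label{thm:process}
Suppose Assumption~\ref{ass:sampling} holds and $\calF$ is a VC-type class
whose envelope satisfies $PF^2<\infty$. If $f_1=0$ for all $f\in\calF$, then
$\mathbb Q_n^*\cweak\mathbb L$ in $\ell^\infty(\calF)$.
\end{theorem}

This is Theorem~5 of HLS, who assume $PF^q<\infty$ for some $q>4$.

\subsection{Augmented bootstrap}

With $\zeta_{ij}=\xi_i+\xi_j$, put
$\bm\delta^*=\widehat{\bm Q}^{-1}\Pn(\zeta\widehat{\bm g}\widehat\varepsilon)$.
The augmented draw is
\begin{equation}\label{eq:aug}
 R_n^{A,*}(x)=N^{-1/2}\Vn^*(\widetilde r_x)
 -\Pn(\zeta\widehat{\bm g}\widehat q_x)^\top\bm\delta^*
 -\tfrac12\bm\delta^{*\top}\widehat{\bm C}(x)\bm\delta^*.
\end{equation}
This agrees with the definition in HLS because
$\Pn(\zeta h)=2n^{-1}\sum_i\xi_i\bar h_i$. Let $c_{A,n}^S$ be the empirical
$(1-\alpha)$ quantile of $B$ independent draws of $\Phi_{S,n}(R_n^{A,*})$.

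To describe the effect of estimation, set
\[
 \bm v=\bm Q^{-1}\bm g\varepsilon,\qquad
 \bm b_x=\bm gq_x+\tfrac12\bm C(x)\bm v,\qquad
 p_x(u,u')=(\bm b_x)_1(u)^\top\bm v_1(u'),
\]
and define
\[
 (k_x)_{ij}=(r_x)_{ij}-2\{p_x(U_i,U_j)+p_x(U_j,U_i)\},\qquad
 \mu(x)=-2\sqrt2\,Ep_x(U_1,U_1).
\]

\begin{proposition}[Estimation as a change of kernel]\label{prop:second}
Suppose $H_0$ and Assumptions~\ref{ass:sampling} and~\ref{ass:reg} hold, and
$\Omega\equiv0$. Then $k_x$ is canonical and, for each $x$,
\begin{equation}\label{eq:kernel}
 \begin{aligned}
 \sqrt N\,\widehat R_n(x)&=\Vn(k_x)+\mu(x)+o_p(1),\\
 \sqrt N\,R_n^{A,*}(x)&=\Vn^*(k_x)+\mu(x)+o_p(1).
 \end{aligned}
\end{equation}
Moreover, $\sqrt N\,\widehat R_n\weak\mathbb T$ and
$\sqrt N\,R_n^{A,*}\cweak\mathbb T$ in $\ell^\infty(\R^d)$, where
$\mathbb T(x)=\mathbb L(k_x)+\mu(x)$.
\end{proposition}

\subsection{Envelope inference}

The envelope critical value is $c_{E,n}^S=\max\{c_n^S,c_{A,n}^S\}$. A random
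variable satisfies the \emph{quantile condition} if its $(1-\alpha)$ quantile
is positive and its distribution function is continuous and strictly
increasing there.

\begin{theorem}[Validity of the envelope test]\label{thm:envelope}
Let $H_0$ and Assumptions~\ref{ass:sampling}-\ref{ass:grid} hold, let
$B\to\infty$, and fix $S\in\{\KS,\CvM\}$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If Assumption~\ref{ass:gauss} holds, $EY^4<\infty$, and
$\Phi_S(\mathbb Z)$ satisfies the quantile condition, then
$P\{T_n^S>c_{E,n}^S\}\to\alpha$.
\item If $\Omega\equiv0$ and $\Phi_S(\mathbb T)$ satisfies the quantile
condition, then $P\{T_n^S>c_{A,n}^S\}\to\alpha$ and
$\limsup_nP\{T_n^S>c_{E,n}^S\}\le\alpha$.
\end{enumerate}
\end{theorem}

This is Theorem~6 of HLS, who assume $E|Y|^q<\infty$ for some $q>4$ in both
parts. They define $\mathbb T$ as the weak limit of $\sqrt N\,\widehat R_n$,
so it has the same law as ours.

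\section{Conclusion}

For degenerate dyadic data, the bootstrap is easier to analyze than the
statistic it approximates, because its conditional cumulants are explicit.
Starting from the bootstrap avoids separate limit theorems for the node
interaction, the dyad noise, and the estimation terms. All three enter
through a single canonical kernel.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}\large\textbf{Supplementary Materials}\end{center}

Section~\ref{app:boot} proves Theorem~\ref{thm:process}. The other sections
serve Theorem~\ref{thm:envelope}: Section~\ref{app:sampling} treats the
sampling process, Section~\ref{app:reg} parameter estimation, and
Section~\ref{app:tests} the critical values. Constants $C$ do not depend on
$n$.

\section{The Second-Order Bootstrap Process}\label{app:boot}

\subsection{Standard facts}

Write $\|z\|_{\calH}=\sup_{h\in\calH}|z(h)|$ and
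$\calH_\eta=\{h-h':h,h'\in\calH,\ \|h-h'\|_{P,2}<\eta\}$. Call a sequence of
linear processes $\mathbb X_n$ \emph{regular} if, for every VC-type $\calH$
with $PH^2<\infty$,
\[
 \sup_nE\|\mathbb X_n\|_{\calH}<\infty,\qquad
 \lim_{\eta\downarrow0}\limsup_nE\|\mathbb X_n\|_{\calH_\eta}=0.
\]
We use the following textbook facts. The numbers refer to \citet{vw}.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Subclasses, finite unions, sums, and products of VC-type classes are
VC type. So are single functions, orthant indicators, and bounded families
that are uniformly Lipschitz in a bounded Euclidean parameter. A VC-type
class with $PH^2<\infty$ is totally bounded in $L_2(P)$ (Sections 2.5-2.7
and 2.10).
\item Let $\mathbb P_m'$ be the empirical measure of $m$ i.i.d.\
observations. Then $\sqrt m(\mathbb P_m'-P)$ is regular, and
$E\|\mathbb P_m'-P\|_{\calH}\to0$ for VC-type $\calH$ with $PH<\infty$
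(Theorems 2.4.3, 2.5.2, 2.14.1, and Corollary 2.3.12).
\item If a separable process has sub-exponential increments,
$\|X_s-X_t\|_{\psi_1}\le Cd(s,t)$, then
$E\sup_{s,t}|X_s-X_t|\le C'\int_0^D\log\{1+\mathcal N(u)\}\,du$. Here $D$ and
$\mathcal N(u)$ are the diameter and covering numbers under $d$
(Corollary 2.2.5).
\item Let $X_n$ be asymptotically equicontinuous on a totally bounded index
set. If $Ee^{\ii\Lambda(X_n)}\to Ee^{\ii\Lambda(X)}$ for every finite linear
combination $\Lambda$ of coordinates, then $X$ has a uniformly continuous
version and $X_n\weak X$ (Theorems 1.5.4 and 1.5.7). If in addition
$E^*e^{\ii\Lambda(X_n)}\to_pEe^{\ii\Lambda(X)}$, then $X_n\cweak X$.
\end{enumerate}
The last sentence has the usual proof. On a finite $\eta$-net, apply
L\'evy's continuity theorem along almost surely convergent subsequences.
Passing to the net changes the expected bounded-Lipschitz distance by at
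most the expected $\eta$-moduli of $X_n$ and $X$, each truncated at $2$.

\subsection{Cumulants, limit, and tightness}

Let $\bm A$ be the symmetric matrix with zero diagonal and entries
$f_{ij}/(2\sqrt N)$. Then $\Vn^*(f)=\bm\xi^\top\bm A\bm\xi$ and
$\tr\bm A^2=\Pn f^2/2$. The $k$th cumulant of $\xi_1^2$ is $2^{k-1}(k-1)!$,
so diagonalizing $\bm A$ gives
\begin{equation}\label{eq:cum}
 \log E^*e^{t\Vn^*(f)}=\sum_{k\ge2}\frac{(2t)^k}{2k}\tr\bm A^k,
 \qquad 4t^2\tr\bm A^2<1.
\end{equation}

\begin{lemma}[Bootstrap limit for one kernel]\label{lem:cycle}
If $f$ is canonical, then $E^*e^{\ii\Vn^*(f)}\to_pEe^{\ii\mathbb L(f)}$.
\end{lemma}

\begin{proof}
On canonical kernels, $\Vn^*$ and $\mathbb L$ are linear $L_2$ isometries.
Bounded canonical kernels are dense: truncate, then take the second-order
projection. We may thus assume that $f$ is bounded.

With $f_{ii}=0$, the quantity $(2\sqrt N)^k\tr\bm A^k$ is the sum of
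$f_{i_1i_2}f_{i_2i_3}\cdots f_{i_ki_1}$ over all $n^k$ tuples. All but
$O(n^{k-1})$ tuples have distinct entries. All but $O(n^{2k-1})$ pairs of
tuples are disjoint and so give independent terms. By Chebyshev's inequality,
\[
 \tr\bm A^k\to_p2^{-k/2}c_k,\qquad c_k=E[f_{12}f_{23}\cdots f_{k1}].
\]
Let $(\lambda_l)$ be the eigenvalues of the Hilbert-Schmidt operator with
kernel $\gamma_f$, and let $\sigma^2=Pe_f^2$. Then
$c_2=Pf^2=\sum_l\lambda_l^2+\sigma^2$. For $k\ge3$, the dyads of the cycle
are distinct. Conditioning on the nodes replaces each $f$ by $\gamma_f$, so
$c_k=\sum_l\lambda_l^k$.

The series in \eqref{eq:L} is a double Wiener integral, whose law does not
depend on the basis \citep[Chapters 6-7]{janson}. In an eigenbasis,
$\mathbb L(f)$ has the law of
$2^{-1/2}\sum_{l\ge1}\lambda_l(\omega_l^2-1)+\sigma\omega_0$, with $\omega_0$
a further independent standard normal. Near zero, its log moment generating
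function is the series \eqref{eq:cum} with $2^{-k/2}c_k$ in place of
$\tr\bm A^k$. Hence its moments determine its law, and every conditional
cumulant of $\Vn^*(f)$ converges in probability to that of $\mathbb L(f)$.
Apply the method of moments along almost surely convergent subsequences.
\end{proof}

\begin{lemma}[Regularity]\label{lem:regular}
The processes $\Gn$ and $\Vn^*$ are regular.
\end{lemma}

\begin{proof}
\emph{(i) The process $\Gn$.}
The $m=\lfloor n/2\rfloor$ dyads $Z_{12},Z_{34},\ldots$ are i.i.d., and $\Pn$
is the average of their empirical measure over all relabelings of the nodes.
For any class $\calG$, Jensen's inequality gives
\begin{equation}\label{eq:avg}
 E\|\Pn-P\|_{\calG}\le E\|\mathbb P_m'-P\|_{\calG}.
\end{equation}
So $\Gn$ is regular by (F2).

\emph{(ii) The process $\Vn^*$.}
Since $|\tr\bm A^k|\le(\tr\bm A^2)^{k/2}$, the series \eqref{eq:cum} is at
most one when $16t^2\tr\bm A^2\le1$. Thus
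$\|\Vn^*(f)\|_{\psi_1}\le C\|f\|_{\Pn,2}$ conditionally on the data. Assume
$0\in\calH$, and let $\calG$ be $\calH$ or $\calH_\eta$. Its $L_2(\Pn)$
covering numbers satisfy
$\log\{1+\mathcal N(u)\}\le C(\|H\|_{\Pn,2}/u)^{1/2}$ for
$u\le4\|H\|_{\Pn,2}$, with $C$ free of $\eta$. By (F3),
\begin{equation}\label{eq:chain}
 E^*\|\Vn^*\|_{\calG}\le
 C\Bigl(\Pn H^2\cdot\sup_{f\in\calG}\Pn f^2\Bigr)^{1/4}.
\end{equation}
For $\calG=\calH$, this gives $E\|\Vn^*\|_{\calH}\le C\|H\|_{P,2}$. The class
$\{(h-h')^2\}$ is VC type with integrable envelope $4H^2$, so \eqref{eq:avg}
and (F2) give $E\sup_{f\in\calH_\eta}\Pn f^2\le\eta^2+o(1)$. H\"older's
inequality in \eqref{eq:chain} now yields
$\limsup_nE\|\Vn^*\|_{\calH_\eta}\le C(\eta^2PH^2)^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:process}]
By Lemma~\ref{lem:regular}, $\|\Pn-P\|_{\calF}=o_p(1)$. Since
$\Vn^*(1)=O_p(1)$, we have $\mathbb Q_n^*(f)=\Vn^*(f-Pf)+o_p(1)$ uniformly in
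$f$. The same lemma makes $\Vn^*(f-Pf)=\Vn^*(f)-Pf\,\Vn^*(1)$ asymptotically
equicontinuous in $L_2(P)$. Every linear combination of the functions $f-Pf$
is canonical, so Lemma~\ref{lem:cycle} and (F4) finish the proof.
\end{proof}

\section{From the Bootstrap to the Sampling Process}\label{app:sampling}

\begin{lemma}[Replacing one node at a time]\label{lem:swap}
If $f$ is canonical, then $Ee^{\ii\Vn(f)}\to Ee^{\ii\mathbb L(f)}$.
\end{lemma}

\begin{proof}
Since $\Vn$ is also an isometry on canonical kernels, assume that $f$ is
bounded. In $N^{-1/2}\sum_{i<j}w_iw_jf_{ij}$, change $w_i$ from $1$ to
$\xi_i$ for $i=1,\ldots,n$ in turn. At step $i$ the sum is $S_i+w_i\Delta_i$,
where $S_i$ omits node $i$ and $\Delta_i=N^{-1/2}\sum_{j\ne i}w_jf_{ij}$.

Because $f$ is canonical, $\Delta_i$ has mean zero given all variables that
do not carry the index $i$. Hence $E[e^{\ii S_i}\Delta_i]=0$. Also $\xi_i$ is
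independent of $(S_i,\Delta_i)$ and $E\xi_i^2=1$. For both choices of $w_i$,
Taylor's formula therefore gives
\[
 Ee^{\ii(S_i+w_i\Delta_i)}
 =E\bigl[e^{\ii S_i}(1-\Delta_i^2/2)\bigr]+O(E|\Delta_i|^3).
\]
Given $U_i$, the terms of $\Delta_i$ are independent and centered. Thus
$E\Delta_i^4\le Cn^2/N^2$ and $E|\Delta_i|^3\le Cn^{-3/2}$. Summing over $i$
gives $Ee^{\ii\Vn(f)}-Ee^{\ii\Vn^*(f)}=O(n^{-1/2})$. Now apply
Lemma~\ref{lem:cycle}.
\end{proof}

\begin{lemma}[Domination by the bootstrap]\label{lem:dom}
For any set $\calD$ of pairs and any class $\calG$ of kernels with integrable
envelope,
\[
 E\Bigl\|\sum_{\calD}(f_2)_{ij}\Bigr\|_{\calG}
 \le4\pi E\Bigl\|\sum_{\calD}\xi_i\xi_jf_{ij}\Bigr\|_{\calG}.
\]
In particular, $\Vn$ is regular.
\end{lemma}

\begin{proof}
For a set $I$ of nodes, let $\sum_I$ run over the pairs of $\calD$ with
$i\in I$ and $j\notin I$. Each pair is separated by half of all sets $I$, so
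$\sum_{\calD}$ is twice the average of $\sum_I$. Fix $I$, put
$a_i=E[f_{ij}\mid U_i]$, and let $s_i$ be the sign of $\xi_i$.

Given $(U_j)_{j\notin I}$, the row sums $\sum_j(f_{ij}-a_i)$, $i\in I$, are
independent. After centering, their total is $\sum_I(f_2)_{ij}$. Given
$(U_i,s_i)_{i\in I}$, the column sums $\sum_is_if_{ij}$, $j\notin I$, are
independent. After centering, their total is $\sum_Is_i(f_{ij}-a_i)$. Apply
the symmetrization inequality $E\|\sum(X_i-EX_i)\|\le2E\|\sum s_iX_i\|$ for
independent processes to the rows and then to the columns:
\[
 E\Bigl\|\sum\nolimits_I(f_2)_{ij}\Bigr\|_{\calG}
 \le2E\Bigl\|\sum\nolimits_Is_i(f_{ij}-a_i)\Bigr\|_{\calG}
 \le4E\Bigl\|\sum\nolimits_Is_is_jf_{ij}\Bigr\|_{\calG}.
\]
The last sum is half the difference between $\sum_{\calD}s_is_jf_{ij}$ and
the equally distributed sum with the signs on $I$ reversed. So $\sum_I$ may
be replaced by $\sum_{\calD}$ on the right. Finally,
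$s_is_j=(\pi/2)E[\xi_i\xi_j\mid s_1,\ldots,s_n]$, and Jensen's inequality
gives the constant $2\cdot4\cdot\pi/2$. Regularity follows from
Lemma~\ref{lem:regular}.
\end{proof}

\section{Regression Estimation}\label{app:reg}

From now on, $H_0$ and Assumptions~\ref{ass:sampling} and~\ref{ass:reg} hold.
For a large constant $C_0$, let
\[
 \calQ=\{\ind_x-\bm a^\top\bm g_\theta:
 x\in\R^d,\ \|\bm a\|\le C_0,\ \theta\in\Theta\}.
\]
The functions $m_\theta,\bm g_\theta,\bm H_\theta$ are bounded and uniformly
Lipschitz on $\Theta$. By (F1), the functions in this section lie
componentwise in fixed VC-type classes with envelope $C(1+|Y|)$. A regular
process is uniformly $O_p(1)$ on such a class. It changes by a uniform
$o_p(1)$ when its arguments are replaced by uniformly $L_2(P)$-consistent
estimates from the class.

\subsection{Expansion of the estimated process}

Lemma~\ref{lem:regular} gives uniform convergence of
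$\Pn(m_\theta^2-2Ym_\theta)$, so $\bm\delta=\widehat\theta-\theta_*=o_p(1)$.
Hence $\Pn(\widehat{\bm g}\widehat\varepsilon)=0$ with probability tending to
one. The Jacobian
$\Pn[\bm H_\theta(Y-m_\theta)-\bm g_\theta\bm g_\theta^\top]$ of these normal
equations tends to $-\bm Q$ uniformly between $\theta_*$ and
$\widehat\theta$. Therefore
\begin{equation}\label{eq:delta}
 \bm\delta=\{\bm I+o_p(1)\}\Pn\bm v=O_p(n^{-1/2}).
\end{equation}
We introduce the auxiliary weight
\begin{equation}\label{eq:check}
 \check q_x=\ind_x-\bm M(x)^\top\{P(\widehat{\bm g}\bm g^\top)\}^{-1}
 \widehat{\bm g},\qquad\text{for which}\qquad P(\bm g\check q_x)=0.
\end{equation}
By \eqref{eq:delta} and Lemma~\ref{lem:regular}, $\widehat{\bm Q}$ and
$P(\widehat{\bm g}\bm g^\top)$ equal $\bm Q+O_p(n^{-1/2})$, and
$\widehat{\bm M}=\bm M+O_p(n^{-1/2})$ uniformly. Thus all $\widehat q_x$ and
$\check q_x$ lie in $\calQ$ with probability tending to one, and
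\begin{equation}\label{eq:weights}
 \sup_{x,X}\{|\widehat q_x-q_x|+|\check q_x-q_x|\}=O_p(n^{-1/2}).
\end{equation}

\begin{lemma}[Expansion]\label{lem:expand}
Let $\Pi_n(x)=(\Pn\bm b_x)^\top\Pn\bm v$ and
$\Pi_n^*(x)=\Pn(\zeta\bm b_x)^\top\Pn(\zeta\bm v)$. Uniformly in $x$, both
are $O_p(n^{-1})$, and
\begin{align*}
 \widehat R_n(x)&=\Pn(\varepsilon\check q_x)-\Pi_n(x)+o_p(n^{-1}),\\
 R_n^{A,*}(x)&=N^{-1/2}\Vn^*(r_x)-\Pi_n^*(x)+o_p(n^{-1}).
\end{align*}
\end{lemma}

\begin{proof}
The difference $\widehat q_x-\check q_x$ is linear in $\widehat{\bm g}$, so
the normal equations give
$\widehat R_n(x)=\Pn(\widehat\varepsilon\check q_x)$. Expanding only
$\widehat\varepsilon$,
\[
 \widehat R_n(x)=\Pn(\varepsilon\check q_x)
 -\Pn(\bm g\check q_x)^\top\bm\delta
 -\tfrac12\bm\delta^\top\Pn(\bm H\check q_x)\bm\delta+O_p(\|\bm\delta\|^3).
\]
The functions $\bm g\check q_x$, $\bm gq_x$, $\bm v$, and $\bm b_x$ have mean
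zero. Regularity of $\Gn$ and \eqref{eq:weights} give $\Pi_n=O_p(n^{-1})$,
$\Pn(\bm g\check q_x)=\Pn(\bm gq_x)+o_p(n^{-1/2})$, and
$\Pn(\bm H\check q_x)=\bm C(x)+o_p(1)$. With \eqref{eq:delta}, this proves
the first expansion.

The array $(Z_{ij},\zeta_{ij})$ satisfies Assumption~\ref{ass:sampling} with
node variables $(U_i,\xi_i)$, and $P(\zeta h)=0$ for every integrable $h(Z)$.
Regularity of $\Gn$ for this array gives $\Pi_n^*=O_p(n^{-1})$ and
\[
 \bm\delta^*=\Pn(\zeta\bm v)+o_p(n^{-1/2}),\qquad
 \Pn(\zeta\widehat{\bm g}\widehat q_x)=\Pn(\zeta\bm gq_x)+o_p(n^{-1/2}).
\]
Also $\widehat{\bm C}=\bm C+o_p(1)$. Since $\widehat R_n=o_p(1)$, regularity
of $\Vn^*$ gives $\Vn^*(\widetilde r_x)=\Vn^*(r_x)+o_p(1)$. Substitute in
\eqref{eq:aug}.
\end{proof}

Give $\R^d$ the totally bounded semimetric $\varrho(x,y)=P|\ind_x-\ind_y|$.
The maps $\bm M$ and $\bm C$ are $\varrho$-Lipschitz and $\varepsilon^2$ is
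integrable, so $x\mapsto r_x$ and $x\mapsto\bm b_x$ are uniformly continuous
into $L_2(P)$. By regularity, the processes
\begin{equation}\label{eq:equi}
 \Gn(r_x),\quad\Vn(r_x),\quad\Vn^*(r_x),\quad n\Pi_n(x),\quad n\Pi_n^*(x)
\end{equation}
are uniformly $O_p(1)$ and asymptotically $\varrho$-equicontinuous. For the
last two, both properties pass from the factors to their product.

\subsection{The degenerate limit}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
\emph{(i) The leading term.}
As HLS observe, degeneracy extends from indicators to all bounded weights.
Indeed, for $u$ outside one null set, the finite signed measures
\[
 D\mapsto E[\varepsilon_{12}\ind\{X_{12}\in D\}\mid U_1=u],\qquad
 D\mapsto P(\bm g\ind\{X\in D\})^\top\bm v_1(u)
\]
agree on orthants with rational corners, because $(r_x)_1=0$. They are
therefore equal, and $(\varepsilon q)_1(u)=P(\bm gq)^\top\bm v_1(u)$ for all
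bounded $q(X)$ at once. By \eqref{eq:check}, $\varepsilon\check q_x$ is
canonical. Hence \eqref{eq:proj} and regularity of $\Vn$ give, uniformly in
$x$,
\[
 \sqrt N\,\Pn(\varepsilon\check q_x)=\Vn(\varepsilon\check q_x)
 =\Vn(r_x)+o_p(1).
\]

\emph{(ii) The estimation terms.}
Fix $x$. If $Ph=0$, the node projection of $\zeta h$ is $\xi_ih_1(U_i)$. Take
$w_i=1$ for $\Pi_n$ and $w_i=\xi_i$ for $\Pi_n^*$. By \eqref{eq:proj}, either
product, multiplied by $\sqrt N$, equals
\[
 \frac{4\sqrt N}{n^2}\sum_{i,j}w_iw_jp_x(U_i,U_j)+o_p(1).
\]
Since $\sqrt N/n\to2^{-1/2}$, the terms with $i=j$ contribute
$-\mu(x)+o_p(1)$ by the law of large numbers. The other terms contribute
$(1-n^{-1})N^{-1/2}\sum_{i<j}w_iw_j(r_x-k_x)_{ij}$. The kernel $r_x-k_x$ is a
sum of products of centered square-integrable node functions, so it is
canonical. Lemma~\ref{lem:expand} and step (i) now give \eqref{eq:kernel}.

\emph{(iii) Convergence.}
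By Lemma~\ref{lem:expand}, step (i), and \eqref{eq:equi}, both normalized
processes are asymptotically equicontinuous. Apply (F4), using
Lemmas~\ref{lem:cycle} and~\ref{lem:swap} for linear combinations of the
$k_x$.
\end{proof}

If the dyads are independent, $Eh_1^2=\Cov(h_{12},h_{13})=0$ for every
square-integrable $h(Z)$. Then $\Omega\equiv0$, $k_x=r_x$, and $\mu=0$.
Equation~\eqref{eq:kernel} and the ordinary CLT show that
\begin{equation}\label{eq:iid}
 \mathbb T\text{ has the law of }\mathbb Z
 \text{ under Assumption~\ref{ass:gauss}(ii).}
\end{equation}

\section{Covariance, Grids, and Envelope Inference}\label{app:tests}

The grid argument, the treatment of independent dyads as nodes, the
Cauchy-Schwarz bound for the two forms, the bound \eqref{eq:psd}, and the
final quantile argument are adapted from HLS.

\subsection{Grid and covariance approximation}

\begin{lemma}[Sample functionals]\label{lem:grid}
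Let $z_n$ be Borel processes that are uniformly $O_p(1)$, asymptotically
$\varrho$-equicontinuous, and zero at $x_0$. Under
Assumption~\ref{ass:grid}, $\Phi_{S,n}(z_n)-\Phi_S(z_n)\to_p0$.
\end{lemma}

\begin{proof}
Given $x$, put $t_k=\widehat F_{n,k}(x_k)$. If $\min_kt_k\le h_n$, take
$y=x_0$. Otherwise take the grid point $y=\widehat x_g$ supplied by
Assumption~\ref{ass:grid}. In both cases $\ind_y\le\ind_x$ and
$\Pn(\ind_x-\ind_y)\le dh_n$. By Lemma~\ref{lem:regular},
$\varrho(x,y)=o_p(1)$ uniformly in $x$, which proves the claim for KS. For
CvM, partition $\calX$ into finitely many Borel cells of $\varrho$-diameter
below $\eta$. Their empirical masses converge, and equicontinuity controls
the oscillation of $z_n^2$ on each cell. Let $\eta\downarrow0$.
\end{proof}

\begin{lemma}[Covariance]\label{lem:cov}
Under Assumption~\ref{ass:gauss} and $EY^4<\infty$,
\[
 \sup_{x,y}\bigl|\rho_n^{-2}\Sigma_n(\widetilde r_x,\widetilde r_y)
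 -E[\mathbb Z(x)\mathbb Z(y)]\bigr|=O_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
\emph{(i) Mean-zero marks.}
Let $f,h$ range over the mean-zero class $\{\varepsilon q:q\in\calQ\}$. All
bounds below are uniform. Expanding the node averages gives
\[
 \Sigma_n(f,h)=\frac{\Pn(fh)}N+\frac{W_n}{N^2},\qquad
 W_n=\sum_{i,j,k\text{ distinct}}f_{ij}h_{ik},
\]
and $\Pn(fh)=P(fh)+O_p(n^{-1/2})$ by Lemma~\ref{lem:regular}. In the
nondegenerate case, the averaging in \eqref{eq:avg}, now over
$\lfloor n/3\rfloor$ disjoint triples, gives
$n^{-3}W_n=E[f_1h_1]+O_p(n^{-1/2})$.

In the independent case, regard the i.i.d.\ dyads $a,b$ as nodes. Then $W_n$
is the sum of the canonical kernel $f(Z_a)h(Z_b)+f(Z_b)h(Z_a)$ over the set
$\calD$ of adjacent pairs, and $|\calD|\le n^3$. The conditional bound
\eqref{eq:chain} holds with $\calD$ in place of the set of all pairs, on
setting the other entries of $\bm A$ to zero. With Lemma~\ref{lem:dom}, it
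gives $W_n=O_p(|\calD|^{1/2})=O_p(n^{3/2})$. In both cases, therefore,
\[
 \rho_n^{-2}\Sigma_n(f,h)=K(f,h)+O_p(n^{-1/2}),
\]
where $K(f,h)$ is $4E[f_1h_1]$ or $P(fh)$, respectively. It follows that
$\langle f,f\rangle_l=O_p(\rho_n^2)$ for $l=1,2$.

\emph{(ii) Estimated marks.}
Write $\widetilde r_x=\varepsilon\widehat q_x+u_x$, where
$u_x=(m_{\theta_*}-m_{\widehat\theta})\widehat q_x-\widehat R_n(x)$. By
\eqref{eq:delta}, $\bm\delta=O_p(\rho_n)$. Also $\widehat R_n=O_p(\rho_n)$,
by Lemma~\ref{lem:expand} or Proposition~\ref{prop:second}. The entries of
$u_x$ are thus uniformly $O_p(\rho_n)$, so
$\langle u_x,u_x\rangle_l=O_p(\rho_n^2/n)$. Cauchy-Schwarz for each form
gives
\[
 \rho_n^{-2}\Sigma_n(\widetilde r_x,\widetilde r_y)
 =K(\varepsilon\widehat q_x,\varepsilon\widehat q_y)+O_p(n^{-1/2}).
\]
By \eqref{eq:weights}, this equals $K(r_x,r_y)+O_p(n^{-1/2})$.
\end{proof}

\subsection{Critical values}

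\begin{proof}[Proof of Proposition~\ref{prop:first}]
\emph{(i) The statistic.}
In the nondegenerate case, Lemma~\ref{lem:expand} gives
$\sqrt n\,\widehat R_n(x)=\Gn(r_x)+o_p(1)$ uniformly. This converges to
$\mathbb Z$ by \eqref{eq:proj}, the CLT, \eqref{eq:equi}, and (F4). In the
independent case, use Proposition~\ref{prop:second} and \eqref{eq:iid}.
Lemma~\ref{lem:grid} then gives the limit of the statistic.

\emph{(ii) The draw.}
Take $\mathbb Z$ independent of the data and grid, and let $E^*$ integrate
over it too. Put $\bm z=(\mathbb Z(x_j))_{j\le J}$, and let $\bm z^*$ be the
corrected draw divided by $\rho_n$. The conditional covariance $\bm K$ of
$\bm z$ is positive semidefinite. By the definition of $\widehat\Sigma_+$ and
Lemma~\ref{lem:cov},
\begin{equation}\label{eq:psd}
 d_n:=\|\rho_n^{-2}\widehat\Sigma_+-\bm K\|_{\max}
 \le2\|\rho_n^{-2}\widehat\Sigma-\bm K\|_{\max}=O_p(n^{-1/2}).
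\end{equation}
For $\ell\ge2$, let $\Psi(z)=(J^{-1}\sum_j|z_j|^\ell)^{1/\ell}$. Away from
zero, $|\partial_j\Psi|=J^{-1}|z_j/\Psi|^{\ell-1}$ and
\[
 \partial_{jl}\Psi=\frac{\ell-1}\Psi
 \bigl\{\ind\{j=l\}J^{-1}|z_j/\Psi|^{\ell-2}
 -\partial_j\Psi\,\partial_l\Psi\bigr\}.
\]
Jensen's inequality gives $\sum_j|\partial_j\Psi|\le1$ and
$\sum_{j,l}|\partial_{jl}\Psi|\le2\ell/\Psi$. Let $\varphi$ be smooth, with
$\varphi'$ compactly supported in $(0,\infty)$. Then
$\sum_{j,l}|\partial_{jl}(\varphi\circ\Psi)|\le C_\varphi\ell$. Differentiating
along $\sqrt t\,\bm z^*+\sqrt{1-t}\,\bm z$ and using Gaussian integration by
parts yields
\begin{equation}\label{eq:compare}
 |E^*\varphi(\Psi(\bm z^*))-E^*\varphi(\Psi(\bm z))|
 \le\tfrac12C_\varphi\,\ell\,d_n.
\end{equation}
Such functions $\varphi$ determine weak convergence on $[0,\infty)$.

For CvM, take $\ell=2$, so that $\Psi^2$ is the statistic. For KS, take
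$\ell=2+\{\sqrt n\log(2G_n)\}^{1/2}$. Then
$\Psi(z)\le\max_j|z_j|\le J^{1/\ell}\Psi(z)$, and Assumption~\ref{ass:grid}
gives $J^{1/\ell}\to_p1$ and $\ell/\sqrt n\to_p0$. In both cases the right
side of \eqref{eq:compare} is $o_p(1)$. Lemma~\ref{lem:grid} gives
$\Phi_{S,n}(\mathbb Z)\cweak\Phi_S(\mathbb Z)$, so
$\rho_n^{-\kappa_S}T_n^{S,*}$ has the same conditional limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
Suppose a normalized statistic and its bootstrap version have a common limit
that satisfies the quantile condition, with $(1-\alpha)$ quantile $c$. The
empirical distribution function of $B$ draws has conditional variance at
most $1/(4B)$ at each point. It therefore converges in probability at every
continuity point of the limit, and the normalized critical value tends to
$c$ in probability. By Slutsky's lemma, any critical value with this property
gives rejection probability tending to $\alpha$.

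If $\Omega\equiv0$, this applies to $c_{A,n}^S$, by
Proposition~\ref{prop:second} and Lemma~\ref{lem:grid}. Since
$c_{E,n}^S\ge c_{A,n}^S$, part (ii) follows.

For part (i), Proposition~\ref{prop:first} gives
$\rho_n^{-\kappa_S}c_n^S\to_pc>0$. In the nondegenerate case,
Lemma~\ref{lem:expand} gives $\sup_x|R_n^{A,*}(x)|=O_p(n^{-1})$, so
$\rho_n^{-\kappa_S}c_{A,n}^S\to_p0$. In the independent case, \eqref{eq:iid}
gives $\rho_n^{-\kappa_S}c_{A,n}^S\to_pc$. Either way,
$\rho_n^{-\kappa_S}c_{E,n}^S\to_pc$.
\end{proof}

\end{document}
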